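# Fixed and moving coarse spaces for variational inequalities with curved pointwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace correction methods for finite element variational inequalities in which the nodal values of a vector function lie in closed convex sets. First, we consider a strongly convex functional with Lipschitz derivative in $H^1_0$ and any non polyhedral set with interior points. We prove that no finite family of subspaces chosen independently of the load improves, in the worst case, on the one-level Schwarz method. On a mesh with $N$ nodes in $\mathbf R^d$, a feasible iteration with sufficient decrease can reduce the error by a certain fixed factor only if the subspaces $W$ it visits satisfy $\sum(\dim W)^{1+2/d}\ge cN^{1+2/d}$. This bound is attained. In particular, the two-level estimate known for scalar obstacles fails for the constraint $|v|\le1$. Next, for compact sets with piecewise smooth boundary and transversal faces, we construct coarse spaces which depend explicitly on the iterate and recover the scalar estimates in $W^{1,s}$. This needs a weighted bound on the solution, which we prove for $s>d$, and in every dimension for the $s$-Laplacian with bounded load. For the plane Laplacian with bounded load, a multilevel version halves the error in $O(N\log^3N)$ operations.

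**Keywords:** domain decomposition, Schwarz method, subspace correction, variational inequalities, vector constraints, lower bounds, multilevel methods

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

Schwarz and multigrid methods for scalar obstacle problems have a well developed theory. Monotone multigrid goes back to Mandel [11] and Kornhuber [9], and is surveyed in [6]. Global convergence rates were obtained by Tai [15] and by Badea, Tai and Wang [4]. Non quadratic functionals were treated by Badea [2], [3] and, for additive methods, by Park [13]. Sharp mesh dependent bounds for scalar multigrid have recently been given in [14]. The coarse spaces usually enter this theory through an interpolation operator which takes minima over patches, and which therefore uses the order of the real line. For vector constraints, Kornhuber and Krause [10] adapt the coarse functions to the varying normal in Signorini's problem. The truncated Newton multigrid method of Gräser and Sander [7] converges for general pointwise convex constraints, but its convergence theorem gives no rate.

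The example which motivates the general convex sets of [2] is
$$K=\{v\in [W_0^{1,s}(\Omega)]^k:\ |v(x)|\le b(x)\},$$
and it is asserted there that the results carry over from scalar to vector functions. This is true for the one-level method. Our aim is to find out what a coarse space can do for such a set.

The first answer is negative, and it does not depend on the choice of the coarse space. Let the functional be strongly convex with Lipschitz derivative in $H_0^1$, and let the nodal values be constrained to a non polyhedral closed convex set with interior points. Fix any finite family of subspaces before the load is given. They may be polynomial, spectral or multiscale spaces, on any number of levels, and they may be visited in any adaptive order. We construct a load and a starting point for which feasible corrections with sufficient decrease do no better, up to a constant, than a one-level method with subproblems of the same size. Consequently, the two-level estimate of [2] does not extend to the ball. The result concerns the worst case reduction factor, and it does not cover momentum or projected corrections.

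The second answer is positive. We consider compact sets given by finitely many convex $C^{1,1}$ inequalities with independent active gradients, and also balls whose radius varies arbitrarily between two positive bounds. We multiply the usual coarse functions by a matrix which depends on the value of the current iterate. Under a weighted bound on the solution, the two-level method then satisfies the scalar estimates of [2], for non quadratic functionals too. The bound holds uniformly in the mesh size for $s>d$, and for the $s$-Laplacian with bounded load in any dimension. The construction uses the scalar interpolation of [15], [2] and the restriction of obstacles of [11], [9]. It also uses two devices of nonlinear programming, inner approximation by balls [1] and second order corrections [12].

Section 2 contains the setting and an estimate for the one-level method. The lower bound is proved in Section 3. In Section 4 we introduce the moving subspaces and decompose the error in them. Section 5 gives the error estimates for a two-level and a multilevel method. In Section 6 we verify the assumption on the solution and apply the results to the $s$-Laplacian.

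## 2 General framework

Let $\Omega\subset\mathbf R^d$ be a bounded polyhedral Lipschitz domain with a regular, quasi-uniform simplicial mesh $\mathcal T_h$ of size $h<1$. We denote by $\mathcal N$ the set of interior nodes and by $N\simeq h^{-d}$ their number. Let $S^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, and $I_h$ the nodal interpolation. We take $V=(S^h)^k$ with the norm $\|v\|=|v|_{1,s}$, $1<s<\infty$, and the dual norm $\|\cdot\|_*$. A functional $g\in V'$ is identified with nodal vectors by $\langle g,v\rangle=\sum_{x\in\mathcal N}g(x)\cdot v(x)$.

We shall use without comment that the gradient of a linear function on an element is comparable to $h^{-1}$ times the largest difference of its vertex values. Likewise, $\|v\|_{0,s}^s\simeq h^d\sum_x|v(x)|^s$.

Given non empty closed convex sets $Q_x\subset\mathbf R^k$, we put
$$K=\{v\in V:\ v(x)\in Q_x\ \text{for all }x\in\mathcal N\}.$$
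Let $F:V\to\mathbf R$ be convex, coercive and differentiable. For a starting point $u^0\in K$, let $M$ be a bound for $\|v\|$ and $\|F'(v)\|_*$ on
$$K_0=\{v\in K:\ F(v)\le F(u^0)\}.$$
As in [2], we assume that there are $1<q\le2\le p$ and $A,B>0$ such that, for $\|v\|,\|w\|\le M+1$,
$$\frac Ap\|v-w\|^p\le F(v)-F(w)-\langle F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_*\le B\|v-w\|^{q-1}.\tag{2.1}$$
It follows that
$$F(v)\le F(w)+\langle F'(w),v-w\rangle+\frac Bq\|v-w\|^q .\tag{2.2}$$
Let $u$ be the minimizer of $F$ on $K$, and write $E(v)=F(v)-F(u)$. Then
$$\frac Ap\|u-w\|^p\le E(w)\le\langle F'(w),w-u\rangle\le 2M^2\quad\text{for }w\in K_0.\tag{2.3}$$
The letters $C$ and $c$ denote positive constants which may depend on $\Omega$, $k$, $s$, the mesh regularity and the constants in the assumptions. They do not depend on the mesh sizes or on the overlap.

We consider open sets $\Omega_1,\dots,\Omega_m$ which cover $\Omega$ and are formed of elements. The number $m$ of colors is bounded, and the components of $\Omega_i$ have diameter at most $CH$, where $H\le1$. We assume that there is a partition of unity $\theta_i\ge0$ with $\theta_i=0$ on $\mathcal N\setminus\Omega_i$ and $|\nabla\theta_i|\le C/\delta$, where $\delta\le H$. Let $V_i$ be the space of functions in $V$ which vanish outside $\Omega_i$.

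**Algorithm 2.1 (one-level sweep).** *Given $u_0\in K_0$, for $i=1,\dots,m$ let $u_i=u_{i-1}+w_i$ minimize $F$ on $K\cap(u_{i-1}+V_i)$. The result is $w=u_m$.*

The following is a form of the one-level estimate of [2].

**Lemma 2.1.** *If $\Delta\ge F(u_0)-F(w)$, then for any $v\in K$*
$$\langle F'(w),w-v\rangle\le C\Delta^{\frac{q-1}p}\Big(\|v-w\|+\frac1\delta\|v-w\|_{0,s}+\frac H\delta\Delta^{\frac1p}\Big).\tag{2.4}$$

*Proof.* Since $K$ is a product, $F'(u_i)(x)\cdot(y-u_i(x))\ge0$ for $x\in\mathcal N\cap\Omega_i$ and $y\in Q_x$. With (2.1) this gives $\|w_i\|^p\le C\Delta$. Put
$$z_i=I_h\Big(\theta_i(v-u_i)-w_i\sum_{j<i}\theta_j\Big).$$
Taking $y=v(x)$ and $y=u_{i-1}(x)$, we get $\langle F'(u_i),z_i\rangle\ge0$. Also $\sum_iz_i=v-w$, because $w-u_i=\sum_{j>i}w_j$. Hence
$$\langle F'(w),w-v\rangle\le\sum_i\langle F'(u_i)-F'(w),z_i\rangle\le C\Delta^{\frac{q-1}p}\sum_i\|z_i\|.$$
We conclude from $\|I_h(\theta_iz)\|\le C(\|z\|+\delta^{-1}\|z\|_{0,s})$ and the Friedrichs inequality $\|w_j\|_{0,s}\le CH\|w_j\|$. □

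## 3 Lower bound for fixed subspaces

In this section $s=p=q=2$ and $Q_x=Q$ for all $x$. We take $F=F_0-f$, where $f\in V'$ and $F_0$ satisfies (2.1) on all of $V$. The constants do not depend on $M$.

Let $\mathcal D$ be a non empty finite family of subspaces of $V$, and let $\eta>0$ be fixed. We call an iteration *admissible for $\mathcal D$* if every step has the form
$$u^{n+1}=u^n+\sum_iw_{n,i}\in K,\qquad w_{n,i}\in W_{n,i}\in\mathcal D,$$
where
$$u^n+w_{n,i}\in K,\qquad F(u^n+w_{n,i})\le F(u^n),\qquad F(u^n)-F(u^{n+1})\ge\eta\sum_i\|w_{n,i}\|^2.\tag{3.1}$$
The choice of subspaces from $\mathcal D$ may use any information, including the solution. Exact minimization on one subspace at a time is admissible with $\eta=A/2$. So is the averaging of exact corrections computed in parallel.

**Theorem 3.1.** *Let $Q\subset\mathbf R^k$ be closed and convex, with interior points, and not a polyhedron. There are $c,c_0,h_0>0$, independent of $Q$, with the following property. For every $h\le h_0$ and every finite family $\mathcal D$, there exist $f\in V'$ and $u^0\in K$, $u^0\ne u$, such that any admissible iteration from $u^0$ with $E(u^n)\le c_0E(u^0)$ satisfies*
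$$\sum_{j<n}\sum_i(\dim W_{j,i})^{1+2/d}\ge cN^{1+2/d}.\tag{3.2}$$
*If $Q$ is compact and contains $0$, we can also have $|\nabla u|\le C(Q)$ and $|F'(u)(x)|\le h^d$ for all $x\in\mathcal N$.*

We shall put the solution on $\partial Q$, with almost parallel normals. Then a smooth error can be almost tangential, while a nearly tangential function from a fixed subspace is concentrated on few nodes. We first select the normals.

**Lemma 3.1.** *For any $J$ and $h$ there are points $y_1,\dots,y_J\in\partial Q$, unit vectors $a_1,\dots,a_J,\xi$, and numbers $0<\rho\le1$, $2\le k'\le k$ and $\Gamma$ such that:*

*(i) $Q$ contains the closed ball of center $y_j-\rho a_j$ and radius $\rho$, and $a_j\cdot(y-y_j)\le0$ for $y\in Q$;*

*(ii) $|a_j\cdot\xi|\le h$;*

*(iii) $\xi$ is a linear combination of any $k'$ of the $a_j$, with coefficients whose moduli have sum at most $\Gamma$.*

*If $Q$ is compact, all the $y_j$ can be taken within distance $h$ of one point $y_*\in Q$.*

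*Proof.* Consider the boundary points which lie on a closed ball contained in $Q$. At such a point, the outer normal of the ball is the unique outer normal of $Q$. These points are dense in $\partial Q$, since they include the nearest boundary points of all interior points.

Suppose that they had only finitely many normals. The corresponding supporting half-spaces would define a polyhedron $P\supset Q$ with $P\ne Q$. Then $\partial Q$ would meet the interior of $P$, and by density it would do so at one of the above points. But all these points lie on $\partial P$. Hence there are infinitely many normals.

Let $U$ be a subspace of least dimension $k'$ which contains infinitely many of them. Clearly $k'\ge2$. Each proper subspace of $U$ contains only finitely many. We can therefore choose inductively a sequence of normals in $U$, any $k'$ of which form a basis of $U$. Passing to a subsequence, they converge to some $a_*$, and the boundary points converge too if $Q$ is compact. We take a unit vector $\xi\in U$ orthogonal to $a_*$, and $J$ sufficiently late terms of the sequence. □

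We fix an open ball $D$ with $\bar D\subset\Omega$, write $\mathcal N_D=\mathcal N\cap D$, and apply Lemma 3.1 with $J=kN|\mathcal D|$. For a map $a:\mathcal N_D\to\{a_1,\dots,a_J\}$ we put
$$|v|_a^2=\sum_{x\in\mathcal N_D}(a(x)\cdot v(x))^2 .$$

**Lemma 3.2.** *The map $a$ can be chosen so that each $W\in\mathcal D$ has a set $S_W\subset\mathcal N_D$ of at most $2\dim W$ nodes with*
$$|\xi\cdot v(x)|\le\Gamma|v|_a\quad\text{for all }v\in W,\ x\in\mathcal N_D\setminus S_W.\tag{3.3}$$

*Proof.* For $W\in\mathcal D$, $x\in\mathcal N_D$ and $z\in\mathbf R^k$, let
$$|z|_{W,x}=\sup\Big\{|z\cdot v(x)|:\ v\in W,\ \sum_{x'\in\mathcal N_D,\,x'\neq x}(a(x')\cdot v(x'))^2\le1\Big\}\in[0,\infty].$$
This function of $z$ is subadditive and absolutely homogeneous, and it does not depend on $a(x)$.

We choose the values $a(x)$ independently and uniformly at random. Fix $(W,x)$ and condition on the values at the other nodes. Order $a_1,\dots,a_J$ by increasing $|\cdot|_{W,x}$, breaking ties by the index. The probability that $a(x)$ is among the first $k'-1$ vectors is $(k'-1)/J$. There are at most $N|\mathcal D|$ pairs $(W,x)$, so for some map $a$ this happens for none of them. For this map, Lemma 3.1(iii), applied to the first $k'$ vectors, gives
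$$|\xi|_{W,x}\le\Gamma|a(x)|_{W,x}\quad\text{for all }W,x.$$
Thus (3.3) holds with $S_W=\{x:|a(x)|_{W,x}>1\}$.

To count this set, let $\Pi$ be the orthogonal projection of $\mathbf R^{\mathcal N_D}$ onto $\{(a(x)\cdot v(x))_x:v\in W\}$. If $x\in S_W$, the range of $\Pi$ contains a vector $g$ with $g_x^2>|g|^2/2$. Since $g_x^2\le\Pi_{xx}|g|^2$, we have $\Pi_{xx}>1/2$. The trace of $\Pi$ is at most $\dim W$, and the bound follows. □

*Proof of Theorem 3.1.* *Step 1: the load.* For $x\in\mathcal N_D$ with $a(x)=a_j$ we set $u(x)=y_j$. At the other nodes, $u(x)$ is any point of $Q$. We define $f$ by
$$\langle F_0'(u)-f,v\rangle=-\rho h^d\sum_{x\in\mathcal N_D}a(x)\cdot v(x).$$
By Lemma 3.1(i), $u$ is the minimizer of $F$ on $K$. For $v\in K$,
$$\frac A2\|v-u\|^2\le E(v)-\rho h^d\sum_{x\in\mathcal N_D}|a(x)\cdot(v-u)(x)|\le\frac B2\|v-u\|^2.\tag{3.4}$$
If $Q$ is compact and contains $0$, we take $u(x)=\chi(x)y_*$ outside $D$, where $\chi$ is a fixed cut-off function in $\Omega$ equal to $1$ near $\bar D$. This gives the last assertion of the theorem.

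*Step 2: a slowly changing functional.* Fix a Lipschitz function $\varphi\not\equiv0$, $0\le\varphi\le1$, with compact support in $D$. Put
$$\ell(v)=\int_\Omega I_h(\varphi\,\xi\cdot v),$$
so that $|\ell(v)|\le C\|v\|$. We claim that
$$|\ell(v)|\le C\Big(\frac{\dim W}N\Big)^{\frac12+\frac1d}\|v\|+C\Gamma|v|_a\quad\text{for }v\in W\in\mathcal D.\tag{3.5}$$
Indeed, let $g=I_h\big((|\varphi\,\xi\cdot v|-\Gamma|v|_a)^+\big)$. Then $|\ell(v)|\le\int g+C\Gamma|v|_a$ and $|g|_{1,2}\le C\|v\|$. By (3.3), $g$ vanishes at all nodes outside $S_W$. Its support therefore has measure $\mu\le C\dim W/N$. The Hölder inequality and the Sobolev inequality for $W_0^{1,1}$ give
$$\int g\le C\mu^{1/d}\|\nabla g\|_{0,1}\le C\mu^{1/d+1/2}|g|_{1,2},$$
which proves (3.5).

*Step 3: the starting point.* Let $0<\varepsilon\le\rho h$ and $\xi(x)=\xi-(a(x)\cdot\xi)a(x)$. We take $u^0=u$ at the nodes outside $D$, and
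$$u^0(x)=u(x)+\varepsilon\varphi(x)\xi(x)-\frac{\varepsilon^2\varphi(x)^2}\rho\,a(x),\qquad x\in\mathcal N_D.$$
The squared distance from this point to $u(x)-\rho a(x)$ is at most $\rho^2-\varepsilon^2\varphi^2+\varepsilon^4\varphi^4/\rho^2\le\rho^2$. Hence $u^0\in K$.

At the nodes we have $u^0-u=\varepsilon\varphi\xi+O(\varepsilon h)$, so $\|u^0-u\|\le C\varepsilon$. Using (3.4), we get for small $h$
$$E(u^0)\le C\varepsilon^2,\qquad\ell(u^0-u)\ge c_1\varepsilon,$$
with $c_1>0$. We choose $c_0$ so small that $E(u^n)\le c_0E(u^0)$ implies $|\ell(u^n-u)|\le c_1\varepsilon/2$.

*Step 4: counting.* Let $\Sigma$ be the left side of (3.2). We may assume that $\Sigma\le N^{1+2/d}$. Then there are at most $N^{1+2/d}$ nonzero corrections. Both $u^j$ and $u^j+w_{j,i}$ lie in $K_0$, so (3.4) gives $|w_{j,i}|_a\le2E(u^0)/(\rho h^d)$. By (3.1), $\sum\|w_{j,i}\|^2\le E(u^0)/\eta$. Summing (3.5) and using the Cauchy–Schwarz inequality, we obtain
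$$\frac{c_1\varepsilon}2\le|\ell(u^n-u^0)|\le C\varepsilon\Big(\frac\Sigma{N^{1+2/d}}\Big)^{1/2}+C\,\frac{\Gamma N^{1+2/d}}{\rho h^d}\,\varepsilon^2.\tag{3.6}$$
We take $\varepsilon$ so small that the last term is at most $c_1\varepsilon/4$, and (3.2) follows. □

**Corollary 3.1.** *Let $Q$ be as in Theorem 3.1, $F_0(v)=\frac12\|v\|^2$, and $H$ small. Let each iteration consist of Algorithm 2.1 and an exact minimization on a fixed coarse space $V_0$, in either order. Then for some load and starting point, the number $n$ of iterations needed to reach $E(u^n)\le c_0E(u^0)$ satisfies:*

*(i) $n\ge c\min\{H^{-2},(N/\dim V_0)^{1+2/d}\}$, for any $V_0$;*

*(ii) $n\ge cH^{-2}$, if $V_0$ is the piecewise linear space on a regular quasi-uniform mesh of size $H$ refined by $\mathcal T_h$, and $H/h$ exceeds a fixed constant.*

*Proof.* A minimization on $V_i$ consists of independent minimizations on the components of $\Omega_i$. Their spaces have dimensions at most $C(H/h)^d$, with sum at most $mkN$. Thus one sweep contributes at most $CH^2N^{1+2/d}$ to the sum in (3.2), and (i) follows.

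For (ii), we add to $\mathcal D$ one space for each coarse simplex $T\subset D$. It consists of the functions which are affine on $T$ and vanish at all nodes outside $T$, and its dimension is $k(d+1)$. Lemma 3.2 then gives $|\xi\cdot v(x)|\le\Gamma|v|_a$ for $v\in V_0$ at all but $2k(d+1)$ nodes of $T$.

If $H/h$ is large enough, each barycentric coordinate of $T$ is at least $3/4$ at one of the remaining nodes. Since $\xi\cdot v$ is affine on $T$, we get $|\xi\cdot v|\le2\Gamma|v|_a$ on $T$. For small $H$ these simplices cover the support of $\varphi$, so $|\ell(v)|\le C\Gamma|v|_a$ on $V_0$. Assuming, as we may, that $n\le H^{-2}$, the coarse corrections contribute only to the $\varepsilon^2$ term of (3.6). □

**Remark 3.1.** The bound (3.2) is attained for every size of the subdomains. For $\delta\simeq H$, Lemma 2.1 with $v=u$ gives $E(w)\le CH^{-2}\Delta$. Hence $O(H^{-2})$ one-level sweeps suffice, and for $F_0=\frac12\|\cdot\|^2$ their total contribution to (3.2) is $O(N^{1+2/d})$. Some hypothesis on $Q$ is needed, since for a box the scalar two-level theory applies to each component.

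**Remark 3.2.** Corollary 3.1(ii) shows that estimate (3.7) of [2], with the constant (5.35) of that paper, is false for the unit ball of $\mathbf R^k$, $k\ge2$. The step which does not extend is the last assertion of Lemma 5.2 in [2]. The scalar results are not affected.

The starting point in Theorem 3.1 is close to the solution. For the unit ball we can take $\rho=1$ and equally spaced normals on an arc of length $h$. Then $\Gamma\le CJ/h$, and $\varepsilon$ can be a fixed negative power of $N|\mathcal D|$.

## 4 Subspaces which move with the iterate

We return to general $s$, $p$ and $q$, and make two assumptions.

**Assumption 4.1.** *We have $Q_x=\{y:\gamma_i(y)\le b_i(x),\ i=1,\dots,r\}$, where the $\gamma_i$ are convex with locally Lipschitz gradients. For some $\rho_0,\rho_1>0$,*
$$\{|y|\le\rho_0\}\subset Q_x\subset\{|y|\le\rho_1\}\quad\text{for all }x.$$
*There are $\sigma_0>0$ and a bounded Lipschitz map $\Lambda:\mathbf R^k\to\mathbf R^{k\times r}$ such that, for all $x$, $i$ and $y\in Q_x$,*
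$$\gamma_i(y)\le b_i(x)-\sigma_0\qquad\text{or}\qquad\nabla\gamma_i(y)\cdot\Lambda(y)\nu=\nu_i\ \text{ for all }\nu\in\mathbf R^r.\tag{4.1}$$

No regularity of $b_i$ is required. For balls with arbitrary radii in $[\rho_0,\rho_1]$ we take $r=1$, $\gamma(y)=|y|^2/2$ and $\Lambda(y)=y/\max\{|y|^2,\rho_0^2/4\}$.

The assumption also holds for a fixed compact set $\{\gamma_i\le b_i\}$, with $0$ in its interior, whose active gradients are linearly independent at each boundary point. Indeed, near a point $y_0$ of the set, let $\Lambda(y)\nu$ be the least norm solution of the equations in (4.1) for the indices active at $y_0$. The other constraints are uniformly inactive near $y_0$. A finite partition of unity joins these local maps.

For $e\in V$, let $\bar e$ be the function equal to $\max_\tau|e|$ on each element $\tau$.

**Assumption 4.2.** *There is $R\ge1$ such that, for all $w\in K_0$ and $e=u-w$,*
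$$\|\bar e\,\nabla u\|_{0,s}\le R\|e\|,\qquad\sum_{x\in\mathcal N}|F'(u)(x)|\,|e(x)|^2\le R\|e\|^q.$$

We verify this assumption in Section 6. The dependence on $R$ will be written explicitly.

Let $G(y)$ be the matrix with rows $\nabla\gamma_i(y)$. For $\zeta=(z,\nu)\in\mathbf R^k\times\mathbf R^r$ we put
$$P(y)\zeta=z+\Lambda(y)\big(\nu-G(y)z\big).$$
The matrix $P(y)$ is bounded and Lipschitz for $|y|\le\rho_1$. For $w\in K$ we define
$$\Psi_w:(S^h)^{k+r}\to V,\qquad\Psi_wZ=I_h\big(P(w)Z\big).$$
The additional components $\nu$ prescribe the normal part of a correction wherever a constraint is nearly active.

Let $\mathcal T_0,\dots,\mathcal T_L=\mathcal T_h$ be nested, regular, quasi-uniform meshes of sizes $1\ge H_0>\dots>H_L=h$. We denote by $S_l\subset S^h$ their finite element spaces, by $\phi_j^l$ the nodal basis functions, and by $\omega_j^l$ their supports. For $w\in K$ we introduce the slacks and their restrictions,
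$$\sigma_i(x)=b_i(x)-\gamma_i(w(x))\ge0,\qquad\sigma^l_j=\min\{\sigma(x):x\in\mathcal N,\ \phi_j^l(x)>0\},$$
where the minimum is taken componentwise. For $Z=\sum_j\zeta_j\phi_j^l\in(S_l)^{k+r}$ we write
$$[Z]_l^s=|Z|_{1,s}^s+\sum_j|\zeta_j|^s\int_{\omega_j^l}|\nabla w|^s.$$

**Lemma 4.1.** *There are $\kappa,\rho_2>0$, depending only on the data of Assumption 4.1, with the following property. Put*
$$\mathcal C(\sigma)=\{\zeta=(z,\nu):\ |\zeta|\le\rho_2,\ \ \nu_i+\kappa|\zeta|^2\le\sigma_i,\ i=1,\dots,r\}.$$
*If $\zeta_j\in\mathcal C(\sigma_j^l)$ for all $j$, then $w+\Psi_wZ\in K$. Moreover, for any $Z\in(S_l)^{k+r}$,*
$$\|\Psi_wZ\|\le C[Z]_l,\qquad\|\Psi_wZ\|_{0,s}\le C\|Z\|_{0,s}.\tag{4.2}$$

*Proof.* For $\sigma\ge0$ the set $\mathcal C(\sigma)$ is convex, contains $0$ and increases with $\sigma$. Hence $\zeta=Z(x)$ lies in $\mathcal C(\sigma(x))$ for each $x\in\mathcal N$. With $y=w(x)$, for a suitable $\kappa$ and $|\zeta|\le1$,
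$$\gamma_i(y+P(y)\zeta)\le\gamma_i(y)+\nabla\gamma_i(y)\cdot P(y)\zeta+\kappa|\zeta|^2.$$
In the first case of (4.1), the right side is at most $b_i(x)$ if $\rho_2$ is small. In the second case, the middle term equals $\nu_i$, and the right side is at most $\gamma_i(y)+\sigma_i(x)=b_i(x)$.

Comparing vertex values, we have $|\nabla\Psi_wZ|\le C(|\nabla Z|+|\nabla w|\max_\tau|Z|)$ on each fine element $\tau$. This and the boundedness of $P$ give (4.2). □

We next recall the scalar decomposition of [15], [2], [3] in the form which we need. Let
$$C_{d,s}(H,h)=\begin{cases}1,&s>d,\\(1+\ln(H/h))^{(d-1)/d},&s=d,\\(H/h)^{(d-s)/s},&s<d.\end{cases}$$
The discrete Sobolev inequality [2, Lemma 5.1] implies that, for $g\in S^h$ and a simplex $T\in\mathcal T_l$,
$$\operatorname{osc}_Tg\le CH_l^{1-d/s}C_{d,s}(H_l,h)|g|_{1,s,T}.\tag{4.3}$$
With $H_{-1}=H_0$, we put $\beta_l=\min\{C_{d,s}(H_{l-1},h),H_l^{-1}\}\ge1$.

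**Lemma 4.2.** *Any $g\in S^h$ is a sum of functions $g_l=\sum_j\alpha_j^l\phi_j^l\in S_l$, $0\le l\le L$, such that $\alpha_j^l$ lies between $0$ and $g(x)$ whenever $x\in\mathcal N$ and $\phi_j^l(x)>0$. Moreover,*
$$|g_l|_{1,s}\le C\beta_l|g|_{1,s},\qquad\|g_l\|_{0,s}\le CH_{l-1}\beta_l|g|_{1,s}.\tag{4.4}$$
*The second estimate is asserted for $l\ge1$, and also for $l=0$ if $H_0\ge c$.*

*Proof.* By treating $I_hg^+$ and $I_hg^-$ separately, we may assume $g\ge0$. Let $m_j^l$ be the minimum of $g$ over the fine nodes where $\phi_j^l>0$. We include here the boundary nodes $j$, for which $m_j^l=0$. Put
$$I_lg=\sum_jm_j^l\phi_j^l,\qquad I_{-1}g=0,\qquad g_l=I_lg-I_{l-1}g.$$
Then $I_Lg=g$. If $\phi_i^{l-1}$ is positive at the node of $\phi_j^l$, then $\{\phi_j^l>0\}\subset\{\phi_i^{l-1}>0\}$, so $m_i^{l-1}\le m_j^l$. Hence $0\le\alpha_j^l\le m_j^l$, which is the first assertion.

On a simplex of $\mathcal T_l$, the values of $g$ and the numbers $m_j^l$ at its vertices differ by at most the oscillation of $g$ on the adjacent simplices. Thus (4.3) gives
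$$\|g-I_lg\|_{0,s}+H_l|I_lg|_{1,s}\le CH_lC_{d,s}(H_l,h)|g|_{1,s}.$$
Also $0\le g_l\le g$, so $H_l|g_l|_{1,s}\le C\|g_l\|_{0,s}\le C|g|_{1,s}$. These two estimates give (4.4). □

**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold. There is a constant $0<t_0\le1$ with the following property. For $w\in K_0$ and $e=u-w$, there are $Z_l\in(S_l)^{k+r}$ with $e=\sum_l\Psi_wZ_l$. For $0<t\le t_0$ there are also $Z_l^t\in(S_l)^{k+r}$, with coefficients in the sets $\mathcal C(\sigma_j^l)$, such that*
$$[Z_l^t]_l\le CtR\beta_l\|e\|,\qquad\|Z_l^t\|_{0,s}\le CtRH_{l-1}\beta_l\|e\|,\tag{4.5}$$
$$\langle F'(w),\Psi_wZ_l^t\rangle\le t\langle F'(w),\Psi_wZ_l\rangle+Ct^2R\beta_l\|e\|^q.\tag{4.6}$$
*The second estimate in (4.5) has the same restriction on $l$ as in Lemma 4.2.*

*Proof.* *Step 1: lifting the error.* Let $Y=I_h(e,G(w)e)$. By the definition of $P$, we have $\Psi_wY=e$. Since $|e|\le2\rho_1$ and $w=u-e$, Assumption 4.2 gives
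$$\|\bar e\,\nabla w\|_{0,s}\le CR\|e\|.\tag{4.7}$$
Consequently $|Y|_{1,s}\le CR\|e\|$. We apply Lemma 4.2 to each component of $Y$, and obtain $Y=\sum_lZ_l$ with $Z_l=\sum_j\zeta_j^l\phi_j^l$.

By convexity, $\nabla\gamma_i(w)\cdot e\le\gamma_i(u)-\gamma_i(w)\le\sigma_i$ at the nodes. Writing $\zeta_j^l=(z_j^l,\nu_j^l)$, we therefore have
$$\nu_j^l\le\sigma_j^l,\qquad|\zeta_j^l|\le C|e(x)|\quad\text{if }x\in\mathcal N,\ \phi_j^l(x)>0.\tag{4.8}$$
Every fine element in $\omega_j^l$ has a vertex where $\phi_j^l>0$, so $|\zeta_j^l|\le C\bar e$ on $\omega_j^l$. From (4.4) and (4.7) we get
$$[Z_l]_l\le CR\beta_l\|e\|,\qquad\|Z_l\|_{0,s}\le CRH_{l-1}\beta_l\|e\|.\tag{4.9}$$

*Step 2: correcting for curvature.* With $\mathbf 1=(1,\dots,1)\in\mathbf R^r$, put
$$X_l=\sum_j|\zeta_j^l|^2\,(0,\mathbf 1)\,\phi_j^l,\qquad Z_l^t=tZ_l-4\kappa t^2X_l.$$
The coefficients $\zeta_j^l$ are bounded, and $\zeta\mapsto|\zeta|^2$ is Lipschitz on bounded sets. Hence $X_l$ also satisfies (4.9), and (4.5) follows.

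For $t\le t_0$, with $t_0$ small, the coefficient $\zeta'=(z',\nu')$ of $Z_l^t$ at the node $j$ satisfies $|\zeta'|\le2t|\zeta_j^l|\le\rho_2$. Therefore, by (4.8),
$$\nu'_i+\kappa|\zeta'|^2\le t(\nu_j^l)_i\le(\sigma_j^l)_i,$$
that is, $\zeta'\in\mathcal C(\sigma_j^l)$.

Finally, (4.8) gives $|\Psi_wX_l(x)|\le C|e(x)|^2$ at the nodes. By Assumption 4.2, (2.1) and (4.2),
$$|\langle F'(w),\Psi_wX_l\rangle|\le CR\|e\|^q+B\|e\|^{q-1}\|\Psi_wX_l\|\le CR\beta_l\|e\|^q.$$
This proves (4.6). □

## 5 Error estimates for the two-level and multilevel methods

We shall use an elementary fact. If nonnegative numbers satisfy $E_{n+1}\le E_n-\lambda E_n^{1+\alpha}$, with $\lambda,\alpha>0$, then
$$E_n\le(\alpha\lambda n)^{-1/\alpha}.\tag{5.1}$$
Indeed, $E_{n+1}^{-\alpha}\ge E_n^{-\alpha}+\alpha\lambda$ as long as $E_{n+1}>0$. We write $q'=q/(q-1)$. By (2.3), the estimates of $E(u^n)$ below also bound $\|u^n-u\|^p$.

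### 5.1 Two-level multiplicative Schwarz method

We take $L=1$ and $H_0=H$. The coarse space at the point $w$ is $V_0(w)=\Psi_w(S_0)^{k+r}$. It has at most $k+r$ unknowns for each coarse node.

**Algorithm 5.1.** *Given $u^n$, let $w$ be the result of Algorithm 2.1 started from $u^n$. Let $u^{n+1}$ minimize $F$ on $K\cap(w+V_0(w))$.*

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold, and put*
$$C_0=R\,\frac H\delta\,C_{d,s}(H,h).$$
*Then the iterates of Algorithm 5.1 satisfy:*

*(i) $E(u^n)\le(1-cC_0^{-2})^nE(u^0)$, if $p=q=2$;*

*(ii) $E(u^n)\le C\,C_0^{\frac p{p-q}}\,n^{-\frac{q-1}{p-q}}$, if $p>q$.*

*Proof.* Let $\Delta=F(u^n)-F(u^{n+1})$, $e=u-w$ and $E=E(w)$. We use Proposition 4.1 with $0<t\le t_1/C_0$. The constant $t_1\le t_0$ is chosen so small that $\|\Psi_wZ_0^t\|\le1$.

By Lemma 4.1, $w+\Psi_wZ_0^t$ is a competitor in the coarse problem. Hence (2.2), (4.2), (4.5) and (4.6) give
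$$-t\langle F'(w),\Psi_wZ_0\rangle\le\Delta+C(tC_0\|e\|)^q.\tag{5.2}$$
Next we apply Lemma 2.1 with $v=w+\Psi_wZ_1^{t'}\in K$, where $t'=C_0t\le t_0$. By (4.2) and (4.5),
$$\|v-w\|+\delta^{-1}\|v-w\|_{0,s}\le Ct'C_0\|e\|.$$
Using (4.6) and $H/\delta\le C_0$, and dividing by $C_0$, we obtain
$$-t\langle F'(w),\Psi_wZ_1\rangle\le C\Delta^{\frac{q-1}p}\big(tC_0\|e\|+\Delta^{\frac1p}\big)+C(tC_0)^2\|e\|^q.\tag{5.3}$$
We add (5.2) and (5.3) and apply Young's inequality. Since $tC_0\le1$, $q\le2$ and $\Delta\le C\Delta^{q/p}$, it follows from (2.3) that
$$tE\le C\Delta^{q/p}+C(tC_0)^qE^{q/p}.$$
If $E>0$, we take
$$t=c\,C_0^{-q'}E^{\frac{p-q}{p(q-1)}}.\tag{5.4}$$
For small $c$ this value is allowed, because $E\le2M^2$, and the last term is at most $tE/2$. Thus
$$\Delta\ge c\,C_0^{-\frac p{q-1}}E^{\frac{p-1}{q-1}}.$$
Either $E\ge E(u^n)/2$ or $\Delta\ge E(u^n)/2$. In both cases the same inequality holds, with a smaller $c$, for $E(u^n)$ in place of $E$. This gives (i), and (ii) follows from (5.1). □

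Apart from the factor $R$, the constant $C_0$ and the rates are those of the scalar theory in [2].

### 5.2 Multilevel method

Now let $H_l\simeq2^{-l}$, $l=0,\dots,L$. For $Z=\sum_j\zeta_j\phi_j^l$ we put
$$|Z|_l^s=\sum_j\mu_j^l|\zeta_j|^s,\qquad\mu_j^l=H_l^{d-s}+\int_{\omega_j^l}|\nabla w|^s.$$
By (4.2) and the inverse inequality, $\|\Psi_wZ\|\le C_1|Z|_l$ for a constant $C_1$. We fix $B_1\ge C_1^q\max\{B,M\}$. The constants below may depend on $B_1$.

**Algorithm 5.2.** *Given $w=u^n$, let $\hat Z_l=\sum_j\zeta_j\phi_j^l$, for $l=0,\dots,L$, minimize*
$$\Phi_l(Z)=\langle F'(w),\Psi_wZ\rangle+B_1|Z|_l^q$$
*under the nodal constraints $\zeta_j\in\mathcal C(\sigma_j^l)$. Then put*
$$u^{n+1}=w+\frac1{L+1}\sum_{l=0}^L\Psi_w\hat Z_l.$$

**Theorem 5.2.** *Let Assumptions 4.1 and 4.2 hold, and put*
$$C_0=(L+1)R\beta,\qquad\beta=\begin{cases}1,&s>d,\\(L+1)^{(d-1)/d},&s=d,\\h^{-(d-s)/d},&s<d.\end{cases}$$
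*Then the iterates of Algorithm 5.2 lie in $K$ and satisfy:*

*(i) $E(u^n)\le(1-cC_0^{-2})^nE(u^0)$, if $p=q=2$;*

*(ii) $E(u^n)\le C\,C_0^{\frac{pq}{p-q}}\,n^{-\frac{p(q-1)}{p-q}}$, if $p>q$.*

*Proof.* We have $\beta_l\le C\beta$ for all $l$. For $s<d$ this holds because $(H/h)^{(d-s)/s}$ increases with $H$ and equals $1/H$ at $H=h^{(d-s)/d}$.

Suppose that $w=u^n\in K_0$. From $\Phi_l(\hat Z_l)\le0$ and the choice of $B_1$ we get $\|\Psi_w\hat Z_l\|\le1$. Hence $F(w+\Psi_w\hat Z_l)\le F(w)+\Phi_l(\hat Z_l)$ by (2.2). By Lemma 4.1 and convexity, $u^{n+1}\in K_0$, and for $0<t'\le t_0$
$$F(u^{n+1})-F(w)\le\frac1{L+1}\sum_l\Phi_l(\hat Z_l)\le\frac1{L+1}\sum_l\Phi_l(Z_l^{t'}).$$
By (4.5),
$$|Z_l^{t'}|_l\le C\big(H_l^{-1}\|Z_l^{t'}\|_{0,s}+[Z_l^{t'}]_l\big)\le Ct'R\beta\|e\|.$$
We write $t'=(L+1)t$, $E=E(w)$ and $\Delta=F(w)-F(u^{n+1})$. Then (4.6) and (2.3) give
$$\Delta\ge tE-C(tC_0)^qE^{q/p}\quad\text{for }0<t\le t_0/C_0.$$
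With $t$ as in (5.4), we obtain $\Delta\ge cC_0^{-q'}E^{1+\frac{p-q}{p(q-1)}}$. Now (i) is immediate, and (ii) follows from (5.1). □

The power of $n$ in (ii) is the one obtained for additive methods in [13].

**Remark 5.1.** Let $s=p=q=2$. Then the minimization of $\Phi_l$ splits over the nodes. Each nodal problem is a projection onto $\mathcal C(\sigma_j^l)$, an intersection of $r+1$ balls in $\mathbf R^{k+r}$. The linear terms are the usual restrictions of the vector $P(w)^TF'(w)$. The slacks $\sigma_j^l$ are obtained by taking minima from level to level, and the weights $\mu_j^l$ by summing element integrals. Thus an iteration costs one evaluation of $F'$, $O(N)$ evaluations of $\gamma_i$, $\nabla\gamma_i$ and $\Lambda$, $O(N)$ such projections, and $O(N)$ further operations.

**Remark 5.2.** In the same case, the minimal value of each nodal problem is at most $-B_1\mu_j^l|\zeta_j|^2$. It follows that the nodal corrections $(L+1)^{-1}\Psi_w(\zeta_j\phi_j^l)$ satisfy (3.1) with $\eta=B_1/C_1^2$. They lie in subspaces of dimension at most $k+r$.

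If $Q$ satisfies Assumption 4.1, the last assertion of Theorem 3.1 shows that its examples have bounded $M$ and $R$. Algorithm 5.2 therefore reduces their error by the factor $c_0$ with $O(NC_0^2)=o(N^{1+2/d})$ corrections, in every dimension. Hence the hypothesis that the subspaces are fixed cannot be removed from Theorem 3.1.

## 6 Example: the vector $s$-Laplacian

We consider
$$F(v)=\frac1s\int_\Omega|\nabla v|^s-\int_\Omega f\cdot v,\qquad f\in L^\infty(\Omega)^k.\tag{6.1}$$
It satisfies (2.1) with $p=\max\{s,2\}$ and $q=\min\{s,2\}$; see [5] and [2, Section 6]. The underlying pointwise inequalities hold in any Euclidean space. The bound $M$ depends only on $\Omega$, $s$, $\|u^0\|$ and $\|f\|_{0,\infty}$.

The proof of part (ii) below is a discrete Caccioppoli argument, of the kind used for constrained vector functions in [8].

**Proposition 6.1.** *Let Assumption 4.1 hold.*

*(i) For any $F$ as in Section 2, Assumption 4.2 holds with $R\le C$ if $s>d$, and with $R\le C(1+|\ln h|)^2$ if $s=d$.*

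*(ii) For the functional (6.1), it holds with $R\le C$ for all $d$ and $1<s<\infty$, where $C$ depends also on $\|f\|_{0,\infty}$.*

*Proof.* Put $\lambda(x)=-F'(u)(x)$. Then $\lambda(x)\cdot(y-u(x))\le0$ for $y\in Q_x$. Since $Q_x$ contains the ball of radius $\rho_0$, we get
$$\rho_0|\lambda(x)|\le\lambda(x)\cdot u(x),\qquad\text{and hence}\qquad\sum_x|\lambda(x)|\le M^2/\rho_0.\tag{6.2}$$
For $s\ge d$, the discrete Sobolev inequality gives $\|e\|_{0,\infty}\le C\,C_{d,s}(1,h)\|e\|$. Together with (6.2), $\|u\|\le M$ and $\|e\|^2\le C\|e\|^q$, this proves (i).

For (ii), let $v=I_h(|e|^su)$. On an element $\tau$, the vertex values of $v-\bar e^{\,s}u$ are bounded by $Ch\,\bar e^{\,s-1}|\nabla e|$, because $|u|\le\rho_1$. Therefore
$$|\nabla v-\bar e^{\,s}\nabla u|\le C\bar e^{\,s-1}|\nabla e|\quad\text{on }\tau.$$
By (6.2), $\rho_0\sum_x|\lambda(x)||e(x)|^s\le-\langle F'(u),v\rangle$. Inserting the expression of $F'$, we obtain
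$$\rho_0\sum_x|\lambda(x)||e(x)|^s+\|\bar e\nabla u\|_{0,s}^s\le C\|\bar e\nabla u\|_{0,s}^{s-1}\|e\|+C\|f\|_{0,\infty}\|\bar e\|_{0,s}^s.$$
Since $\|\bar e\|_{0,s}\le C\|e\|$, Young's inequality shows that both terms on the left are at most $C\|e\|^s$. This gives the first inequality of Assumption 4.2. For $s\le2$, the second follows from $|e|^2\le C|e|^s$. For $s>2$, it follows from Hölder's inequality and the bound on $\sum_x|\lambda(x)|$ in (6.2). □

Combining Proposition 6.1 with Theorems 5.1 and 5.2 and Remark 5.1, we arrive at the following result for the motivating example of [2].

**Corollary 6.1.** *Let $F$ be given by (6.1), and let*
$$K=\{v\in V:\ |v(x)|\le b(x),\ x\in\mathcal N\},\qquad0<\rho_0\le b(x)\le\rho_1.$$
*The constants below may depend on $\rho_0$, $\rho_1$, $\|f\|_{0,\infty}$ and $\|u^0\|$, but not on the regularity of $b$ or on the contact set.*

*(i) If $H/h$ and $H/\delta$ are bounded, Algorithm 5.1 converges at a rate independent of $h$ and $H$ in every dimension. The convergence is linear for $s=2$. Otherwise $E(u^n)\le Cn^{-(q-1)/(p-q)}$.*

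*(ii) For $s=2$, Algorithm 5.2 halves the energy error in $O(N\log^3N)$ operations if $d=2$, and in $O(N^{11/9}\log^2N)$ operations if $d=3$.*

For comparison, take $s=2$ and $b\equiv1$, and allow all loads in $V'$. By Theorem 3.1, an admissible iteration with fixed subspaces of bounded dimension needs, in the worst case, at least $cN^2$ corrections in the plane and $cN^{5/3}$ in space to reduce the error by the factor $c_0$. By Remark 5.2, Algorithm 5.2 attains the costs in (ii) on those same examples.
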